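# Does near/far matching deliver a valid encouragement experiment? Locality of optimal nonbipartite matching and the number of usable pairs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Near/far matching pairs clusters with similar covariates and dissimilar instrument doses, discards the rest, and analyzes the pairs as a randomized encouragement experiment. The pairs are inexact, and they come from a global optimization that has already seen the doses. This article determines how many pairs such an analysis can support. We consider $N$ independent and identically distributed clusters with $d$ covariates in a cube, matched optimally into $K\to\infty$ pairs by squared Euclidean distance under a hard dose caliper. We assume a valid instrument, a positive Lipschitz density, and bounded, nondegenerate outcomes with smooth conditional moments. The retained fraction $2K/N$ must stay below an explicit bound set by the caliper. The usual confidence set for the pooled effect ratio is then asymptotically valid for every such population if and only if $K=o(N^{8/(d+4)})$, a condition that is automatic for $d\le3$. The proof rests on a locality theorem for optimal nonbipartite matching with sinks: in every dimension $d\ge2$ and at every fixed density, a single cluster is extremely unlikely to affect distant pairs.

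**Keywords:** Dose caliper; Instrumental variable; Nonbipartite matching; Pooled effect ratio; Randomization-based inference; Stabilization

## 1 Introduction

### 1.1 Continuous instruments and near/far matching

A physician's preference for a treatment is a dose of encouragement shared by all of her patients. Building on Lu et al. (2001) and Baiocchi et al. (2010), Zhang, Heng, MacKay and Ye (2020) turn such data into a paired cluster-randomized encouragement experiment. An optimal nonbipartite matching pairs similar physicians, a caliper keeps their doses apart, and sinks absorb those who are hard to match. Inference then treats the allocation of the two doses within each pair as a fair coin toss.

The justification is a calculation for one pair, fixed in advance, with identical covariates. Actual pairs differ from it in two ways.

First, they are inexact. When a fixed fraction of $N$ clusters is retained, paired covariates differ by about $N^{-1/d}$. For $d\ge2$ this is at least as large as the standard error, so validity requires the discrepancies to cancel.

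Second, the pairs are selected using the doses. Changing one cluster can reassign partners along an alternating path that might cross the whole sample. Cancellation is therefore a question about the optimizer.

### 1.2 Contribution

This article answers that question for the exact optimal matching, with no bias correction and no change to the analysis. Supplementary Material A reviews earlier work.

Section 2 computes the largest fraction of clusters that can be closely paired under a given caliper. Section 3 shows that, below this fraction and under the regularity conditions of Section 2, the first-order discrepancies do cancel. The paired analysis is valid for all such populations exactly when $K=o(N^{8/(d+4)})$.

Section 4 contains the main mathematical result, a quantitative locality theorem for optimal matching of Poisson points when points may be left unmatched. It requires neither a bipartite graph, nor independent edge weights, nor a low density.

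## 2 Notation and setup

### 2.1 General setup and IV assumptions

Cluster $i=1,\dots,N$ has covariates $X_i\in[0,1]^d$ and dose $Z_i\in[0,1]$. Fix a caliper $\tau\in(0,1)$. Throughout, $c$ and $C$ are positive constants that may change between lines.

- **A1–A2 (SUTVA and exclusion).** Clusters do not interfere, and the dose affects outcomes only through treatment. Write $D_i(z)$ and $R_i(z)$ for the cluster totals of treatment and outcome under dose $z$. The clusters are independent and identically distributed.
- **A3 (Relevance).** $\mathbb E\{D(z)-D(z')\mid X\}\ge c$ whenever $z-z'\ge\tau$.
- **A4 (Unconfoundedness).** $Z$ is independent of $\{D(\cdot),R(\cdot)\}$ given $X$.

**Condition 1.** For some probability measure $\nu$ on $[0,1]$, $(X,Z)$ has a density $f(x,z)$ with respect to $dx\,\nu(dz)$. It satisfies $c\le f\le C$ and is Lipschitz in $x$, uniformly in $z$.

**Condition 2.** $D(z)$ and $R(z)$ are uniformly bounded. Uniformly in $z$, their conditional means given $X=x$ have bounded first and second derivatives in $x$, and their conditional covariance matrix is continuous in $x$. For all real $\lambda$ and all $z-z'\ge\tau$,
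$$\operatorname{var}[R(z)+R(z')-\lambda\{D(z)+D(z')\}\mid X]\ge c.$$

Treatment effects may vary across clusters and doses.

### 2.2 Embedding the data into a paired experiment

Two clusters are *compatible* if their doses differ by at least $\tau$.

**Definition 1.** The *near/far design* with $K$ pairs is the set of $K$ disjoint compatible pairs that minimizes $\sum|X_i-X_j|^2$. The other $N-2K$ clusters go to sinks.

The number $K=K_N$ is deterministic and tends to infinity. In pair $k$, index the cluster with the higher dose by $k1$ and the other by $k2$.

### 2.3 How many clusters can a caliper retain?

Let
$$\omega(x)=\sup_a\operatorname{pr}(a\le Z<a+\tau\mid X=x),\qquad \kappa^*=\mathbb E\min\{1,\,2-2\omega(X)\}.$$

**Proposition 1.** Assume Condition 1. With probability tending to one:

(a) if $\limsup 2K/N<\kappa^*$, the design exists and all its pairs are at distance at most $CN^{-1/d}$;

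(b) if $\liminf 2K/N>\kappa^*$, every set of $K$ disjoint compatible pairs contains at least $cN$ pairs at distance at least $c$.

Supplementary Material B contains all proofs.

**Remark 1.** For doses uniform on $[0,1]$ and independent of $X$, $\kappa^*=\min\{1,2-2\tau\}$. Above $\kappa^*$, coverage can tend to zero in every dimension; see the end of B.8.

## 3 Randomization-based inference

### 3.1 Pooled effect ratio

The estimand of Baiocchi et al. (2010) and Zhang et al. (2020) is
$$\lambda_{\rm PER}=\frac{\sum_{k=1}^K\sum_{j=1}^2\{R_{kj}(Z_{k1})-R_{kj}(Z_{k2})\}}{\sum_{k=1}^K\sum_{j=1}^2\{D_{kj}(Z_{k1})-D_{kj}(Z_{k2})\}}.$$
Let $Y_k(\lambda)$ be the observed value of $R-\lambda D$ in cluster $k1$ minus that in cluster $k2$. Let $T(\lambda)$ and $S^2(\lambda)$ be the sample mean and variance of these differences. The usual confidence set is
$$\mathcal C=\{\lambda:\sqrt K\,|T(\lambda)|\le z_{1-\alpha/2}\,S(\lambda)\}.$$

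Call a population *regular* if it satisfies A1–A4, Conditions 1–2, and $\limsup 2K/N<\kappa^*$.

**Theorem 1.** Fix $d\ge1$ and let $K\to\infty$ with $\limsup 2K/N<1$.

(a) If $K=o(N^{8/(d+4)})$, then every regular population satisfies
$$\liminf_{N\to\infty}\operatorname{pr}(\lambda_{\rm PER}\in\mathcal C)\ge1-\alpha.$$

(b) Otherwise, for each $\epsilon>0$, some regular population with no treatment effect has $\liminf\operatorname{pr}(\lambda_{\rm PER}\in\mathcal C)\le\epsilon$. If $K/N^{8/(d+4)}\to\infty$, its coverage tends to zero.

With at most three covariates, any fraction below $\kappa^*$ may thus be retained. With four or more, validity for all regular populations requires discarding all but a vanishing fraction.

### 3.2 Cancellation of covariate discrepancies

A *smooth contrast* is a function $\gamma(x,z;x',z')$ with three properties: it is unchanged when the two clusters are exchanged; it vanishes when $x=x'$; and its first and second derivatives in $(x,x')$ are uniformly bounded. An example is $\operatorname{sign}(z-z')\{g(x)-g(x')\}$ for smooth $g$. Write $\Gamma(M)$ for the sum of $\gamma$ over the pairs of a matching $M$.

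**Theorem 2.** Assume Condition 1 and $\limsup2K/N<\kappa^*$, and put $h_N=(K/N^2)^{1/d}$. For each smooth contrast there are constants $\beta_N$ such that the near/far design satisfies
$$\Gamma=\beta_N+o_p(\sqrt K).$$
Here $\beta_N=O(Kh_N^2N^\epsilon)$ for every $\epsilon>0$, and $\beta_N=O(Kh_N^2)$ if $K=o(N)$.

**Remark 2.** A typical pair is at distance $h_N$, so summing absolute discrepancies gives only $Kh_N$. That bound would justify retaining a fixed fraction only for $d=1$.

## 4 Locality of optimal nonbipartite matching

### 4.1 A locality theorem

Replacing the constraint on $K$ by a Lagrange multiplier $h^2$ gives each compatible pair the weight $h^2-|x-x'|^2$. In this section lengths are rescaled so that $h=1$.

A point is $v=(x_v,z_v)$, and $|u-v|$ means $|x_u-x_v|$. In a finite configuration $G$, compatible points at distance at most one are joined by an edge of weight $w(u,v)=1-|u-v|^2$. Let $W(G)$ be the largest weight of a matching, and let $M(G)$ attain it. Becoming matched or unmatched counts as a change of partner.

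**Theorem 3.** Let $d\ge2$, let $\Omega$ be a cube of side at least $L\ge1$, and let $x_0\in\Omega$. Let $\eta$ be a Poisson process on $\Omega\times[0,1]$ with intensity $\Lambda$. Suppose that the density of $\Lambda$ with respect to $dx\,\nu(dz)$ is at most $c_1$ everywhere, and at least $c_0>0$ where $|x-x_0|\le L$. Put $n=1+\mathbb E|\eta|$.

For every $q>0$, except with probability at most $C_q\,n^3L^{-q}$, no deletion of a single point at distance at least $L$ from $x_0$ changes the partner of a point within $L/20$ of $x_0$. The constant depends only on $q,d,\tau,\nu,c_0,c_1$.

### 4.2 Alternating paths and ties

Call $G$ *generic* if no nontrivial integer combination of its edge weights vanishes. A Poisson configuration is almost surely generic, since each such combination is a nonzero polynomial in the positions. Write $\oplus$ for symmetric difference and $\partial M$ for the set of points covered by $M$.

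**Lemma 1.** Let $G$ be generic and $u\in G$. Then $M(G)\oplus M(G-u)$ is empty or is a path starting at $u$. Let $e_G(u)$ be its other end, with $e_G(u)=u$ if it is empty. Every point $v\ne u$ on this path satisfies
$$e_G(u)\in\{v,\ e_G(v),\ e_{G-u}(v)\}.$$

It is therefore enough to control where these paths end. We do so by studying configurations at which the optimum changes.

**Definition 2.** A path $p$ is a *tie* in $G$ if $p=M_1\oplus M_2$ for two optimal matchings. The tie is *simple* if the only vanishing integer combinations of edge weights are multiples of the alternating sum $\operatorname{alt}(p)$ along $p$.

**Lemma 2.** Let $p=M_1\oplus M_2$ be a simple tie with ends $e,e'$. Each interior point $v$ of $p$ has an optimal matching $M_v$ of $G-v$ such that:

(a) $\partial M_v\oplus\partial M_1$ is $\{v,e\}$ or $\{v,e'\}$;

(b) for distinct interior points $v,v'$, either $M_v$ contains an edge of $p$ at $v'$, or $M_{v'}$ contains an edge of $p$ at $v$.

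Ties have probability zero, so we measure their density. For a polynomial $g$, let $\delta(g)\,dx$ be surface measure on $\{g=0,\nabla g\ne0\}$ divided by $|\nabla g|$. For $F\ge0$ and paths $p=(p_0,\dots,p_j)$, define
$$\mathsf T(F)=\sum_{j\ge1}\int\mathbb E\big[F(p,\eta\cup p)\,1\{p\text{ is a tie in }\eta\cup p\}\big]\,\delta\{\operatorname{alt}(p)\}\,\Lambda^{j+1}(dp).$$
Let $\pi(s,r)$ be the $\mathsf T$-mass of ties that have diameter at least $r$ and a point within $s$ of $x_0$.

**Proposition 2.** Under the assumptions of Theorem 3, $\pi(L/2,L/20)\le C_q\,nL^{-q}$ for every $q$.

The idea is that a long tie passes many small empty regions. Lemma 2 lets us cut the tie at any one of them and reconnect it to a new endpoint there, at a bounded cost in measure. A long tie can be cut in many places, whereas the resulting tie reveals where the cut was made. Long ties must therefore be much rarer than somewhat shorter ones.

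## 5 Implications for the application

The echocardiography study of Zhang et al. (2020) matched surgeons on fourteen quantitative covariates and two binary ones, with caliper $0.2$. For $d=14$, the threshold in Theorem 1 is $N^{4/9}$. This is a worst-case asymptotic statement and does not show that their interval undercovers. It shows that retaining a fixed fraction of surgeons needs more justification than unconfoundedness and smoothness. A fixed summary of at most three dimensions that satisfies our assumptions would be enough.

The results concern a fixed squared distance and a hard caliper. They do not cover estimated or rank-based distances, matching without sinks, or the boundary case $2K/N\to\kappa^*$. Coverage refers to repeated sampling of clusters. We do not claim that, given the selected pairs, the dose allocations are exactly independent fair coins.

## Supplementary Material A: Literature Review

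Lu et al. (2001) used nonbipartite matching for doses, and Baiocchi et al. (2010) used it to strengthen instruments. Heng et al. (2019) examined the efficiency and sensitivity of strengthened designs. Frazier et al. (2024) proposed calipers and bias corrections for inexact matching with continuous treatments. The present article concerns the unadjusted analysis after the original optimization.

For binary treatments, Abadie and Imbens (2006) found the first-order cancellation in the mean bias of matching with replacement. Sävje (2022) showed that matching without replacement can be inconsistent when local partners run out, and Proposition 1 is a dose analogue. Guo and Rothenhäusler (2023) and Pimentel and Huang (2024) documented failures of paired randomization tests. The closest work in aim is Jin (2026), who asks when inexact treated–control matching gives balance and valid unadjusted inference. No priority is claimed here for conclusions about bipartite matching. Under a dose caliper the graph generally has odd cycles, and the optimizer itself decides which clusters count as encouraged.

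At the threshold of Theorem 1, the standard error is $N^{-4/(d+4)}$. This rate is familiar from estimators based on close pairs of observations (Robins et al., 2008; Shen et al., 2020). The sparse case $K=o(N)$ uses the same mechanism. The new difficulty is the dense case.

In probability, deletion values for matchings appear in Aldous (2001) and Gamarnik et al. (2006), and a price for unmatched points in Wästlund (2012). These works treat independent weights on graphs that are locally trees. Krishnan and Ray (2024) proved uniqueness of the monomer–dimer ground state on lattices with independent edge and vertex weights, using local modifications of disagreement paths. Counting local modifications goes back at least to Burton and Keane (1989), and stabilization is developed by Penrose and Yukich (2001). We borrow these general ideas. Here no weight can be varied on its own, and Lemma 2 and the tie measure supply the missing modification.

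## Supplementary Material B: Proofs

### B.1 Standard results

For a Poisson process with finite intensity $\Lambda$, we use three facts from Last and Penrose (2017, Chapters 4, 18 and 19). The Mecke formula is
$$\mathbb E\sum_{u\in\eta}F(u,\eta-u)=\int\mathbb EF(u,\eta)\Lambda(du),$$
and likewise for tuples of distinct points. The Poincaré inequality is
$$\operatorname{var}F\le\mathbb E\sum_{u\in\eta}\{F(\eta)-F(\eta-u)\}^2.$$
If $\Lambda_t=(1-t)\Lambda+t\Lambda'$ and $|F|\le C|\eta|$, then
$$\frac d{dt}\mathbb E_tF=\int\mathbb E_t\{F(\eta+u)-F(\eta)\}\,(\Lambda'-\Lambda)(du).\tag{1}$$

For a set $O$ of finite perimeter in a cube $Q$ of side $\ell$, the relative isoperimetric inequality gives
$$\min\{|O\cap Q|,|Q\setminus O|\}\le C\ell\operatorname{Per}(O;Q).\tag{2}$$

We also use the dual solution produced by Edmonds' algorithm (Edmonds, 1965; Galil, 1986). It consists of a laminar family $\mathcal L$ of odd vertex sets of size at least three and numbers $\theta_i,\theta_U\ge0$ with
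$$\theta_i+\theta_j+\sum_{U\ni i,j}\theta_U\ge w(i,j),\qquad W(G)=\sum_i\theta_i+\sum_{U\in\mathcal L}\theta_U\frac{|U|-1}2 .$$
An edge is *tight* if the first relation is an equality. The *children* of $U$ are its maximal proper subsets among the members of $\mathcal L$ and the singletons. The children of each $U$ form an odd cycle, with consecutive children joined by specified tight edges. Repeatedly discarding maximal members with $\theta_U=0$, we may assume that maximal members have $\theta_U>0$.

### B.2 Proof of Lemma 1

Suppose two matchings are optimal in $G_1,G_2\subset G$. A component of their symmetric difference that avoids $G_1\oplus G_2$ can be switched in both, so its alternating weight is zero. By genericity, every component meets $G_1\oplus G_2$. This proves the first claim and gives
$$\partial M(G)\oplus\partial M(G-u)=\{u\}\oplus\{e_G(u)\}.\tag{3}$$

Let $v$ be interior to the path, and consider
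$$M(G)\oplus M(G-u-v)\quad\text{and}\quad M(G-u)\oplus M(G-v).$$
Suppose neither has $u$ and $v$ in one component. Switching the component of $v$ turns either pair of matchings into a feasible pair for the other two configurations. Hence
$$W(G)+W(G-u-v)=W(G-u)+W(G-v).$$
By genericity, the two sides use the same edges with the same multiplicities. Then $v$ has the same partner in $M(G)$ and $M(G-u)$, a contradiction.

So one of the two symmetric differences is a single path from $u$ to $v$. By (3), $e_G(u)$ equals $e_{G-u}(v)$ in the first case and $e_G(v)$ in the second. ∎

### B.3 Proof of Lemma 2

Use the dual solution of B.1. Every matching $M$ satisfies
$$w(M)\le W(G)-\sum_{i\notin\partial M}\theta_i.\tag{4}$$
Equality holds exactly when its edges are tight and it has $(|U|-1)/2$ edges inside each $U$ with $\theta_U>0$.

Call the maximal members of $\mathcal L$, and the singletons outside them, *blocks*. Each of $M_1,M_2$ matches all but one point of each block internally, and the points it leaves unmatched have $\theta_i=0$.

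For $a\in U$, define a perfect matching $J_U(a)$ of $U-a$ recursively. Set aside the child containing $a$, and pair the other children along the odd cycle. Then recurse inside each child, omitting $a$ or the endpoint of the chosen cycle edge. This matching is tight and has the full number of edges inside every member of $\mathcal L$ contained in $U$.

On each block, $M_1$ and $M_2$ have the form $J_U(a)$. Otherwise, substituting $J_U(a)$ would give a second optimal matching covering the same points, contrary to simplicity.

For each block, the edges of $p$ leaving it and the ends of $p$ inside it number at most two in total, at most one for each of $M_1,M_2$. So $p$ visits distinct blocks $U_0,\dots,U_m$ in order. Every edge of $M_1\cup M_2$ leaving one of these blocks lies on $p$, since a common edge would force the two matchings to agree on that block.

For $v\in U_j$, define $M_v$ as follows.

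- On $U_j$, use $J_{U_j}(v)$.
- On the earlier blocks, use whichever of $M_1,M_2$ omits the edge joining $U_{j-1}$ to $U_j$.
- On the later blocks, use whichever omits the edge joining $U_j$ to $U_{j+1}$.
- Elsewhere, use $M_1=M_2$.

This matching attains equality in (4) and has weight $W(G)-\theta_v$, so it is optimal in $G-v$. The set $\partial M_v\oplus\partial M_1$ lies in $\{v,e,e'\}$, contains $v$, and has even size. This proves (a).

Part (b) is immediate if $v'\notin U_j$. Otherwise, let $U$ be the smallest member of $\mathcal L$ containing $v$ and $v'$, and let $V'$ be its child containing $v'$. Inside $U$, the matchings $M_1,M_2,M_v,M_{v'}$ equal $J_U(a_1),J_U(a_2),J_U(v),J_U(v')$ for some $a_1,a_2$.

If $a_i\in V'$ for some $i$, then $J_U(a_i)$ and $J_U(v')$ agree outside $V'$. Thus $M_{v'}$ agrees with $M_i$ at $v$.

If $a_1,a_2\notin V'$, each of $M_1,M_2,M_v$ uses one of the two cycle edges at $V'$, and that edge determines the matching on $V'$. Since $M_1$ and $M_2$ differ at $v'$, they use different edges. Thus $M_v$ agrees with one of them at $v'$. ∎

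### B.4 Proof of Proposition 2

We may assume that $L$ is large.

**Step 1: evaluating the tie measure.** In terms of successive increments of position, $\operatorname{alt}(p)$ is a diagonal quadratic. Its homogenization has rank at least three because $d\ge2$, so it is irreducible. Any other combination of edge weights therefore vanishes on a null subset of its zero set, unless it is a multiple of $\operatorname{alt}(p)$. The coefficients of $x_u\cdot x_v$ identify the combination. Hence $\mathsf T$-almost every tie is simple.

The gradient of $\operatorname{alt}(p)$ in any one position vanishes only where two positions coincide, which is also a null set. By the coarea formula, we may evaluate $\delta$ in any chosen point of $p$, and absorb the other points into $\eta$ by the Mecke formula.

Define
$$b_G(v)=W(G)-W(G-v),\qquad\psi_G(y)=\max\big[0,\max_v\{w(y,v)-b_G(v)\}\big],$$
where $v$ ranges over the neighbors of a new point $y$. Then $\psi_G(y)=W(G+y)-W(G)$. Define the *exposure* of $v$ as the measure
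$$m_G(v,dy)=1\{y\text{ is compatible with }v,\ \psi_G(y)=0\}\,\delta\{w(y,v)-b_G(v)\}\,\Lambda(dy).$$
It lives on a sphere of radius $\rho\le1$, so its total mass satisfies $m_G(v)\le C\rho^{d-2}\le C$.

For generic $\eta$, a tie in $\eta+y$ starts with $(y,v)$ exactly when $w(y,v)=b_\eta(v)$ and $\psi_\eta(y)=0$. It then continues along the path $P_\eta(v)=M(\eta)\oplus M(\eta-v)$. Evaluating $\delta$ in the first point gives
$$\mathsf T(F)=\mathbb E\sum_{v\in\eta}\int F\{yP_\eta(v),\eta+y\}\,m_\eta(v,dy).\tag{5}$$
In particular, $\mathsf T(1)\le Cn$.

Next let $(a,y,t,a')$ be consecutive points of a tie in $\eta+y+t$. The two optimal matchings are $M(\eta)+yt$ and $M(\eta-a-a')+ay+ta'$. So $\eta,a,a'$ determine the rest of the path, and
$$\operatorname{alt}(p)=\pm2(x_y-x_{a'})\cdot(x_t-x_a)+\text{constant}.$$
Integrating $\delta$ over $t$ gives at most $C/|y-a'|$, which is locally integrable in $y$ since $d\ge2$. For $F\ge0$ and any region $H$, it follows that
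$$\mathsf T\Big[\sum_{(a,y,t,a')}F(G-y-t)\Big]\le C\,\mathbb E\{|\eta\cap H|^2F(\eta)\},\tag{6}$$
where $G$ is the full configuration and the sum is over consecutive quadruples of $p$ in $H$.

**Step 2: good cells.** Tile $\Omega$ by congruent cubes, called cells, with side in $[\ell,2\ell]$, where $\ell\ge4$. Let $Q^j$ be the union of cells within $j$ steps of $Q$, allowing diagonal steps. Call $Q$ *good* if:

1. each cell of $Q^5$ contains a ball of radius two with no points;
2. $Q^7$ contains at most $m_0$ points;
3. no point of $Q^7$ has a set of compatible doses with $\nu$-measure in $(0,1/m_0)$.

Deleting points preserves goodness. Choosing first $\ell$ and then $m_0$ large makes the probability of a bad cell as small as we wish. Cells more than fourteen steps apart are independent. By counting connected sets of cells, the probability of a connected set of $\sqrt L$ bad cells within $L$ of $x_0$ is at most $Ce^{-c\sqrt L}$. By (5) and Cauchy–Schwarz, the ties for which $G-p_0$ has such a set have mass at most $Cne^{-c\sqrt L}$.

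**Step 3: cutting a tie.** Let $r\ge C\sqrt L$ and $s+r\le L$, and let $Q$ be a cell within $s+r/2$ of $x_0$. Let $\mathcal A_Q$ be the set of ties for which $Q$ is good and contains a point of $p$ at distance at least $r/18$ from both ends. Put
$$\Phi_Q(G)=\sum_{v\in G\cap Q^6}m_G(v)\,1\{|e_G(v)-v|\ge r/20\}.$$
We claim that
$$\mathsf T(\mathcal A_Q)\le C\,\mathbb E\Phi_Q(\eta).\tag{7}$$

Take a simple tie in $\mathcal A_Q$. Delete every point of $Q^6$ that is not on $p$, together with its partner, if any. These partners are the same in $M_1$ and $M_2$. Call the deleted set $\xi\subset Q^7$ and put $G_1=G-\xi$. Deleting whole pairs and unmatched points preserves optimality, so $p$ is a simple tie in $G_1$.

The path runs from $Q$ to the outside of $Q^7$, which holds at most $m_0$ points. It therefore has an edge of length at least $1/m_0$ with an endpoint in a cell $Q_1\subset Q^1$. It has another with an endpoint in a cell $Q_2$ that is three to five steps from $Q$. The cells $Q_1$ and $Q_2$ are at distance at least $\ell>2$.

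Let $t\in Q_1$ be the first of these endpoints. Its long edge belongs to an optimal matching, so $b_{G_1}(t)\le1-m_0^{-2}$. Since $t$ has a compatible neighbor, almost everywhere its compatible doses have positive measure, and so measure at least $1/m_0$.

For each such dose $z$, the set $\{x:\psi_{G_1}(x,z)>0\}$ is a finite union of balls. It contains the ball of radius $1/m_0$ about $x_t$, and it misses a unit ball in $Q_1$. By (2), its perimeter in $Q_1$ is at least $c$. This perimeter lies on the spheres that carry the exposures, where $\delta$ is at least half of surface measure and the intensity is at least $c_0$. Integrating over $z$, some point $v$ within distance one of $Q_1$ has $m_{G_1}(v)\ge c$.

The same argument gives $v'\ne v$ near $Q_2$. Both are interior points of $p$, because all other nearby points were deleted. By Lemma 2, after exchanging $v$ and $v'$ if needed, $M_v$ contains an edge $yt$ of $p$ at $v'$. This edge belongs to $M_i$ for $i=1$ or $2$.

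Put $G_2=G_1-y-t$, which is generic. Since $yt$ lies in an optimal matching of $G_1$,
$$W(G_2)=W(G_1)-w(y,t),\qquad W(G_2-u)\le W(G_1-u)-w(y,t)\quad(u\in G_2).$$
Equality holds for $u=v$ because $yt\in M_v$. Thus $b_{G_2}\ge b_{G_1}$, with equality at $v$, and so $m_{G_2}(v)\ge m_{G_1}(v)\ge c$.

The optimal matchings of $G_2$ and $G_2-v$ are the restrictions of $M_i$ and $M_v$. By Lemma 2(a), $e_{G_2}(v)$ is an end of $p$. Hence $\Phi_Q(G_2)\ge c$.

Now apply (6) with $H=Q^7$ and
$$F(\eta)=1\{|\eta\cap Q^7|\le m_0\}\sum_{\xi\subset\eta\cap Q^7}\Phi_Q(\eta-\xi).$$
By the Mecke formula, the sum over $\xi$ has expectation $e^{\Lambda(Q^7\times[0,1])}\,\mathbb E\Phi_Q(\eta)$. This proves (7).

**Step 4: counting the cuts.** Take a tie counted by $\pi(s,r)$, and a point of it within $s$ of $x_0$. The path reaches distance $r/2$ from this point. Of the three successive shells of width $r/6$ about the point, one contains neither end of the path. The path crosses the middle third of that shell, where it is at least $r/18$ from both ends.

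Outside the exceptional set of Step 2, this crossing meets at least $cr/\sqrt L$ good cells. On the other hand, (5) gives $\sum_Q\mathbb E\Phi_Q(\eta)\le C\pi(s+r,r/20)$. Summing (7) yields
$$\pi(s,r)\le C\,\frac{\sqrt L}{r}\,\pi(s+r,r/20)+Cne^{-c\sqrt L}.$$
Start at $(L/2,L/20)$ and iterate $\lceil2q\rceil$ times. The condition $s+r\le L$ persists, and each iteration gains a factor $C_qL^{-1/2}$. Finish with $\mathsf T(1)\le Cn$. ∎

### B.5 Proof of Theorem 3

Call $v\in\eta$ *remote* if $|x_v-x_0|\le L/3$ and $|e_\eta(v)-v|\ge L/10$. We first bound the expected number of remote points.

If an added point $y$ is matched to $t$, then $e_{\eta+y}(y)=e_\eta(t)$. For $e\in\eta$ and a dose $z$, let $O_{e,z}$ be the set of positions at which such a point is matched to some $t$ with $e_\eta(t)=e$. Up to null sets, its boundary consists of two kinds of pieces:

- pieces of spheres, where $y$ is indifferent between $t$ and being unmatched;
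- pieces of hyperplanes, where $y$ is indifferent between $t$ and some $t'$ with $e_\eta(t')\ne e$.

By (3) and genericity, each boundary point gives a tie through $y$ with $e$ as an end. On these pieces $|\nabla_y\operatorname{alt}(p)|\le4$, so surface measure is at most four times $\delta$.

Tile $\Omega$ by cubes of side between $\sqrt L$ and $2\sqrt L$. Except with probability $Ce^{-c\sqrt L}$, each cube $Q$ within $L/3$ of $x_0$ contains an empty ball of radius two. Then (2) gives
$$|O_{e,z}\cap Q|\le CL^{(d+1)/2}\operatorname{Per}(O_{e,z};Q).$$
Sum over $e$ and over these cubes at distance at least $L/20$ from $e$, and integrate over $z$. Let $\mathcal A$ be the set of ties in Proposition 2. By the Mecke formula, the expected number of remote points is at most
$$CL^{(d+1)/2}\,\mathsf T(|p|\,1_{\mathcal A})+Cne^{-c\sqrt L},$$
where $|p|$ counts the points of $p$. Equation (5) gives $\mathsf T(|p|^2)\le Cn^3$. By Cauchy–Schwarz and Proposition 2, the expectation is at most $C_qn^2L^{-q}$ for every $q$.

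Now suppose deleting $u$ changes the partner of $v$, with $u$ and $v$ placed as in the theorem. The path between them contains a point $v'$ whose distance from $x_0$ lies in $[L/3-1,L/3]$. One of $v,v'$ is at distance at least $L/10$ from $e_\eta(u)$. By Lemma 1, that point is remote in $\eta$ or in $\eta-u$. Summing over $u$ by the Mecke formula costs one more factor $n$. ∎

### B.6 Proof of Proposition 1

Return to the original scale. Let $M_h$ maximize $\sum(h^2-|x-x'|^2)$ over matchings of compatible points, and let $K_h$ be its size. Its pairs have length at most $h$, it is optimal among matchings of its size, and $K_h$ is nondecreasing.

At a value of $h$ where $M_h$ changes, each component of the change has alternating weight zero. Almost surely the squared distances are linearly independent over the integers. So there is only one component, a path with an odd number of edges. Thus $K_h$ increases in steps of one, and the near/far design is $M_h$ for any $h$ with $K_h=K$.

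For a Poisson sample with intensity $Nf$, put $\mu=Nh^d$. If $\kappa^*>0$ and $h\le1$, then
$$cN\mu e^{-C\mu}\le\mathbb EK_h\le CN\mu,\qquad\operatorname{var}K_h\le CN\mu.\tag{8}$$
The lower bound counts isolated compatible pairs, and the upper bound counts all close pairs. The variance bound is the Poincaré inequality: a deletion changes $K_h$ by at most one, and not at all for an isolated point.

Among $j$ doses, let $j'$ be the largest number in an interval $[a,a+\tau)$. The largest number of disjoint compatible pairs is
$$\min\{\lfloor j/2\rfloor,\ j-j'\}.\tag{9}$$
Each pair needs a member outside that interval. Conversely, sort the doses and pair rank $i$ with rank $i+\max\{j',\lceil j/2\rceil\}$.

(a) Tile the covariate space by cubes of side about $(m/N)^{1/d}$. Fix $\epsilon>0$ and then a large constant $m$. By (9), Condition 1 and uniform convergence of empirical distribution functions, matching within cubes gives at least $(\kappa^*-\epsilon)N/2$ pairs in expectation. Comparing weights, for $h$ larger than the cube diameter,
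$$h^2\,\mathbb EK_h\ge\{h^2-C(m/N)^{2/d}\}(\kappa^*-\epsilon)N/2.$$
So some $h_+=CN^{-1/d}$ has $\mathbb EK_{h_+}\ge K+cN$. By (8), $K_{h_+}$ fluctuates by $O_p(\sqrt N)$. Passing to exactly $N$ points also changes it by $O_p(\sqrt N)$.

(b) Let $2K/N\ge\kappa^*+6\epsilon$, and take a fine fixed grid. By (9), with probability tending to one, at most $(\kappa^*/2+\epsilon)N$ pairs lie within cubes. For small $c$, at most $\epsilon N$ points lie within $c$ of a cube boundary. At least $\epsilon N$ pairs therefore have length at least $c$. ∎

### B.7 Proof of Theorem 2

For $d=1$, Proposition 1 gives $\Gamma=O_p(1)$, and we take $\beta_N=0$. Let $d\ge2$.

In the Poisson model, $\mathbb EK_h$ is continuous in $h$. Choose $h\le h_+$ with $\mathbb EK_h=K$. By (8), $\mu\asymp K/N$ and $h\asymp h_N$. Set $\beta_N=\mathbb E\Gamma(M_h)$.

By passing to subsequences, it suffices to treat two cases.

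- *Sparse case*, $K/N\to0$. Put $h_-=0$, and redefine $h_+$ so that $Nh_+^d$ is a small constant.
- *Dense case*, $K/N\ge c$. Keep $h_+$, and choose $h_-$ so that $Nh_-^d$ is a small constant.

In both cases $K_{h_-}<K<K_{h_+}$ with probability tending to one.

**Step 1: stability.** Fix a small $\epsilon>0$. For a Poisson sample with mean size in $[N/2,2N]$, the following hold except with probability $O(N^{-q})$, for every $q$:

(i) each deletion of one point changes at most $N^\epsilon$ pairs of $M_h$;

(ii) each change of $M_s$, for $h_-\le s\le h_+$, involves at most $N^\epsilon$ pairs.

In the sparse case, join points within distance $h_+$. Counting spanning trees, the expected number of connected sets of size $j$ is at most $CN(CNh_+^d)^{j-1}$. This gives both statements.

In the dense case, take $L=N^{\epsilon/(2d)}$. Except with negligible probability, every ball of radius $2Lh_+$ holds at most $CL^d$ points. Statement (i) follows from Theorem 3 and a union bound over a grid of centers. For (ii), the alternating weight of a path with an odd number of edges has derivative $\pm1$ in $s^2$. By the coarea formula, the expected number of changes with diameter at least $Ls$ is at most
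$$\int_{h_-}^{h_+}\mathsf T_s\{\operatorname{diam}p\ge L\}\,\frac{2\,ds}s,$$
where $\mathsf T_s$ is the tie measure after rescaling by $s$. Proposition 2 makes this $O(N^{-q})$.

Conditioning a Poisson sample on its mean size costs a factor $O(\sqrt N)$. So (i) and (ii) also hold for all fixed sample sizes in $[N/2,2N]$.

**Step 2: fluctuations.** By (i) and the Poincaré inequality,
$$\operatorname{var}\Gamma(M_h)\le CN\mu\,h^2N^{2\epsilon}+o(1)=o(K).$$
Pass from the Poisson sample to exactly $N$ points, one point at a time. The expected number of these points with a neighbor within $h$ is $O(\mu\sqrt N)=O(\sqrt K)$. So $\Gamma(M_h)$ changes by $O_p(\sqrt K\,hN^\epsilon)$, and (8) gives $K_h-K=O_p(\sqrt K)$. By (ii), moving from $M_h$ to the design with exactly $K$ pairs changes $\Gamma$ by $O_p(\sqrt K\,h_+N^\epsilon)$. Both changes are $o_p(\sqrt K)$.

**Step 3: the mean.** Tile $[0,1]^d$ by cubes $Q$ with side in $[h,2h]$ and centers $x_Q$. Writing $v'$ for the partner of $v$, let
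$$B_Q=\sum_{v\in Q\text{ matched}}(x_{v'}-x_v)\cdot\nabla_{x'}\gamma(x_Q,z_v;x_Q,z_{v'}).$$
Taylor expansion gives $\beta_N=\frac12\sum_Q\mathbb EB_Q+O(Kh^2)$.

Reflecting the configuration through $x_Q$ changes the sign of $B_Q$. Let $\Lambda'$ be the reflected intensity. Then $\mathbb E_{1/2}B_Q=0$, and (1) gives
$$|\mathbb EB_Q|\le\int_0^{1/2}\!\!\int\mathbb E_t|B_Q(\eta+u)-B_Q(\eta)|\ |\Lambda'-\Lambda|(du)\,dt.\tag{10}$$
The density of $|\Lambda'-\Lambda|$ is always at most $CN$. It is at most $CN|x_u-x_Q|$ when $x_u$ is closer to $x_Q$ than the boundary of $[0,1]^d$ is.

In the sparse case, $u$ can change the term of $v\ne u$ only through a chain of $j\ge1$ steps of length at most $h$. It contributes its own term only if it has a neighbor, which we count as $j=1$. Each term is $O(h)$. Summed over $Q$, chains of length $j$ have mass at most $N(C\mu)^j$.

A further factor $Cjh$ comes from the bound on $|\Lambda'-\Lambda|$. For cubes within $Cjh$ of the boundary, it comes instead from the fraction of such cubes. Thus
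$$\sum_Q|\mathbb EB_Q|\le CNh^2\sum_{j\ge1}j(C\mu)^j=O(Kh^2).$$

In the dense case, take $L=N^{\epsilon/(d+1)}$. Cubes within $Lh$ of the boundary contribute $O(NLh^2)$ directly. For each other cube, the points $u$ within $Lh$ of $x_Q$ contribute $O(L^{d+1}h^2)$ to (10).

For the remaining $u$, the inner integral is at most $CN$. Also $|\Lambda'-\Lambda|\le\Lambda_t/t$. The Mecke formula and Theorem 3, applied in a cube containing both supports, therefore bound it by $C_qN^{-q}/t$. The geometric mean of the two bounds is integrable in $t$ and negligible. Summing over the $O(N)$ cubes gives $\beta_N=O(Kh^2N^\epsilon)$. ∎

### B.8 Proof of Theorem 1

Note that $Kh_N^2/\sqrt K=(K/N^{8/(d+4)})^{(d+4)/(2d)}$.

**(a)** Theorem 2 gives $\Gamma=o_p(\sqrt K)$ for every smooth contrast. For $d\le3$, use its general bound with small $\epsilon$. For $d\ge4$, the hypothesis implies $K=o(N)$.

Write $H_{kj}(z)=R_{kj}(z)-\lambda D_{kj}(z)$. Then $Y_k(\lambda)=U_k(\lambda)+V_k(\lambda)$, where
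$$U_k=\tfrac12\sum_{l=1}^2\{H_{k1}(Z_{kl})-H_{k2}(Z_{kl})\},\qquad V_k=\tfrac12\sum_{j=1}^2\{H_{kj}(Z_{k1})-H_{kj}(Z_{k2})\}.$$
By definition, $\sum_kV_k(\lambda_{\rm PER})=0$.

Condition on all covariates and doses. The matching is then fixed, and the pairs are independent. Let $\bar\lambda$ be the ratio of the conditional means of the numerator and denominator of $\lambda_{\rm PER}$. By A3, $\bar\lambda$ is bounded and $\lambda_{\rm PER}-\bar\lambda=O_p(K^{-1/2})$.

By A4 and Condition 2, the conditional means of the $R$ and $D$ parts of $U_k$ are smooth contrasts. Hence, with conditional expectations,
$$KT(\lambda_{\rm PER})=\sum_k\{U_k(\bar\lambda)-\mathbb EU_k(\bar\lambda)\}+o_p(\sqrt K).$$
The summands are bounded, and their average conditional variance $\sigma_N^2$ is at least $c$. Lyapunov's theorem shows that $\sqrt K\,T(\lambda_{\rm PER})/\sigma_N$ is asymptotically standard normal.

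The conditional covariance of $U_k$ and $V_k$ is
$$\tfrac14\{\operatorname{var}H_{k1}(Z_{k1})-\operatorname{var}H_{k2}(Z_{k1})-\operatorname{var}H_{k1}(Z_{k2})+\operatorname{var}H_{k2}(Z_{k2})\}.$$
It tends to zero uniformly in $k$, by Proposition 1 and Condition 2. The law of large numbers then gives
$$S^2(\lambda_{\rm PER})=K^{-1}\sum_k\mathbb EY_k(\bar\lambda)^2+o_p(1)\ge\sigma_N^2+o_p(1).$$
This proves (a).

**(b)** Here $d\ge4$. Let $\nu$ give mass $1/2$ to each of two narrow bands at $0$ and $1$, so that doses are compatible exactly when they lie in different bands. Let $f=1$ on the upper band and $f=\varphi(x_1)$ on the lower band. For a small $\zeta>0$, choose a Lipschitz $\varphi$ with integral one such that
$$\zeta\le\varphi\le2,\qquad\varphi=\zeta\text{ on }[0,\zeta],\qquad\varphi\ge1\text{ on }[2\zeta,1].$$
Then $\kappa^*\ge1-2\zeta$, which exceeds $\limsup2K/N$ for small $\zeta$. Both bands have density at least one where $x_1\ge2\zeta$. So the construction in B.6 bounds $\mu$ by a constant that does not depend on small $\zeta$.

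Take $\gamma=\operatorname{sign}(z-z')(x_1-x_1')$. Let $\psi(x)$ be the gain in optimal weight from adding an upper-band point at $x$ to the Poisson sample. This function is Lipschitz. Almost everywhere its gradient is $-2(x-x_t)$ if the new point is matched to $t$, and zero otherwise. By the Mecke formula,
$$\beta_N=-\frac N4\int\mathbb E\,\partial_1\psi(x)\,dx=-\frac N4\int\mathbb E\{\psi(1,x_{-1})-\psi(0,x_{-1})\}\,dx_{-1}.$$

A positive gain needs a lower-band point within $h$, so $\mathbb E\psi(0,x_{-1})\le C\zeta\mu h^2$ for large $N$. The gain is at least $3h^2/4$ if the only point within $2h$ is a lower-band point within $h/2$. Hence $\mathbb E\psi(1,x_{-1})\ge c\mu e^{-C\mu}h^2$. These constants do not depend on $\zeta$. Fixing a small $\zeta$ gives $|\beta_N|\ge cKh_N^2$.

Let $R_i(z)=X_{i1}+\sigma\xi_i$ and $D_i(z)=1\{\xi_i'\le z\}$, with independent fair signs $\xi_i$ and uniform variables $\xi_i'$. This population is regular, and $\lambda_{\rm PER}=0$. By Theorem 2,
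$$\sqrt K\,T(0)-\beta_N/\sqrt K\ \Rightarrow\ \text{Normal}(0,2\sigma^2),\qquad S^2(0)\to2\sigma^2\text{ in probability}.$$
Along a subsequence, $|\beta_N|/\sqrt K$ is bounded away from zero. A small $\sigma$ then makes the limiting coverage at most $\epsilon$. If $K/N^{8/(d+4)}\to\infty$, then $|\beta_N|/\sqrt K\to\infty$ and the coverage tends to zero. ∎

**Proof of the claim in Remark 1.** Take any such two-band law, in any dimension, and let $2K/N\to\kappa\in(\kappa^*,1)$. Let $A$ be the set of $x$ at which the upper band is more likely. Every set of $K$ disjoint compatible pairs satisfies
$$\sum_k\{1_A(X_{k1})-1_A(X_{k2})\}\ge K-\#\{\text{upper},X\notin A\}-\#\{\text{lower},X\in A\}=(\kappa-\kappa^*)N/2+o_p(N).$$
A smooth $L^1$ approximation $g$ of $1_A$ keeps an imbalance of order $N$. With $R_i(z)=g(X_i)+\xi_i$, the coverage tends to zero. ∎
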